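# 1 Sparse Working Sets for SVM Learning in Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

When a classifier predicts sequences or trees, each training example imposes exponentially many margin constraints. Large margin training is possible because a small working set of constraints can stand in for all of them. The size of this set determines how many dual variables are stored and how many terms the learned kernel expansion has.

Altun, Hofmann and Tsochantaridis (2007, Theorem 6), following Tsochantaridis et al. (2005), prove that their cutting plane algorithm reaches precision $\epsilon$ with at most

$$\max\left\{\frac{2n\bar\triangle}{\epsilon},\frac{8C\bar\triangle^3\bar R^2}{\epsilon^2}\right\}\qquad\text{and}\qquad\frac{C\bar\triangle^2\bar R^2+n\bar\triangle}{\epsilon^2}\tag{1.1}$$

constraints, for linear and quadratic slack penalties respectively. Here $n$ is the sample size, $C$ the regularization constant, $\bar\triangle$ the largest cost and $\bar R$ the radius of the feature differences.

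For linear penalties, put $\rho=C\bar\triangle^2\bar R^2/(n\epsilon)$. Joachims et al. (2009) use $O(n\rho)$ aggregated constraints, each made of $n$ outputs. Lacoste-Julien et al. (2013) and Shalev-Shwartz and Zhang (2012) use $O(\rho)$ outputs per example, plus a logarithmic term, to make the expected average violation at most $\epsilon$. This is the best published dimension-free bound that we know, and the order $1/\epsilon$ cannot be improved without further structure (Clarkson, 2010; Zhang et al., 2010a). Other approaches bound the working set by the dimension (Beck and Shtern, 2017; Wirth et al., 2024), or converge faster while keeping dense dual variables (Zhang et al., 2010b).

In this paper, we show that the structure of the outputs allows much smaller working sets. We associate with each problem a *rounding profile*, which measures the dual objective lost when one example is limited to $k$ constraints. Our main result is that if this loss is small, then $O(k\log\log(4+\rho))$ constraints per example suffice to satisfy *every* constraint up to $\epsilon$. For linear penalties, a converse holds for every geometry of the constraint vectors. For outputs built from $q$ labels we obtain the following bounds.

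| Problem | Constraints per example |
|---|---|
| Sequences, zero-one cost | $\Theta(1+\min\{\rho,\,q\sqrt\rho\})$ in the worst case |
| Sequences, cost computed by an $r$-state automaton | $O(1+qr^2\sqrt\rho)$ |
| Sequences, Hamming cost, rescaled margin | $O(1+q\sqrt\rho)$ |
| Independent labels, Hamming cost, rescaled margin | $O(q\log(2+\rho))$ |
| Sequences and parse trees, any cost, with the features and radius estimates of Altun et al. | $O(\sqrt{q\rho}+q^3\log(2+\rho))$ |

Thus $\epsilon^{-2}$ in (1.1), and $\epsilon^{-1}$ in later work, become $\epsilon^{-1/2}$ or $\log(1/\epsilon)$. The length of the outputs enters only through $\rho$, and the feature dimension does not enter at all.

Our algorithm discards and recombines constraints as well as adding them, and the table bounds the number held after any iteration. The number of iterations is of order $1/\epsilon$. This improves on (1.1), but not on the Frank–Wolfe methods above.

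## 1.2 A Framework for Sparse Dual Solutions

### 1.2.1 Dual problem

Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be a sample with finite output sets $\mathcal Y_i\ni\mathbf y_i$. Let $\Psi$ be a joint feature map into a Hilbert space, and suppose that $\delta\Psi_i(\mathbf y)=\Psi(\mathbf x_i,\mathbf y_i)-\Psi(\mathbf x_i,\mathbf y)$ has norm at most $\bar R$. The cost satisfies $0\le\triangle\le\bar\triangle$ and $\triangle(\mathbf y,\mathbf y)=0$.

We treat the two slack-rescaled problems together, calling them $\mathrm{SVM}_1$ and $\mathrm{SVM}_2$. Put $b_i(\mathbf y)=\triangle(\mathbf y_i,\mathbf y)$ for the first and $b_i(\mathbf y)=\sqrt{\triangle(\mathbf y_i,\mathbf y)}$ for the second, and let

$$a_i(\mathbf y)=b_i(\mathbf y)\,\delta\Psi_i(\mathbf y),\qquad H_i(\mathbf y)=b_i(\mathbf y)-\langle\mathbf w,a_i(\mathbf y)\rangle,\qquad h_i=\max_{\mathbf y}H_i(\mathbf y)\ge0.$$

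With $c=C/n$, the primal objectives $P(\mathbf w)$ are $\frac12\|\mathbf w\|^2+c\sum_ih_i$ and $\frac12\|\mathbf w\|^2+\frac c2\sum_ih_i^2$. We use the constants

$$B=\max_{i,\mathbf y}b_i(\mathbf y),\qquad G=B\bar R,\qquad M=\begin{cases}c&(\mathrm{SVM}_1)\\ cB&(\mathrm{SVM}_2),\end{cases}\qquad \rho=\frac{MG^2}{\epsilon}.$$

The dual variables of example $i$ form a nonnegative measure $\alpha_i$ on $\mathcal Y_i$, of mass $m_i$. For a function $g$ and a measure $\nu$, write $g(\nu)=\sum_{\mathbf y}\nu(\mathbf y)g(\mathbf y)$. Then $\mathbf w=\sum_ia_i(\alpha_i)$, and the dual objectives are

$$D=\sum_ib_i(\alpha_i)-\tfrac12\|\mathbf w\|^2\quad\text{subject to }m_i=c\qquad(\mathrm{SVM}_1),$$

$$D=\sum_ib_i(\alpha_i)-\tfrac12\|\mathbf w\|^2-\frac1{2c}\sum_im_i^2\qquad(\mathrm{SVM}_2).$$

In the first problem, unused mass sits on $\mathbf y_i$. The working set $S_i$ is the support of $\alpha_i$, and $|S|=\sum_i|S_i|$.

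Define the slacks by $\xi_i=H_i(\alpha_i)/c$ for $\mathrm{SVM}_1$ and $\xi_i=m_i/c$ for $\mathrm{SVM}_2$. We call a feasible $\alpha$ **$\epsilon$-precise** if, for every $i$,

$$h_i\le\xi_i+\epsilon\qquad\text{and}\qquad H_i(\alpha_i)\ge m_i(\xi_i-\epsilon).\tag{1.2}$$

The first condition says that all margin constraints hold up to $\epsilon$. The second is approximate complementary slackness, and is automatic for $\mathrm{SVM}_1$. The output of the algorithm of Altun et al. with full optimization is $\epsilon$-precise, by its stopping test and the optimality conditions on the working set.

Substituting $\sum_ib_i(\alpha_i)=\|\mathbf w\|^2+\sum_iH_i(\alpha_i)$ into $D$ shows that (1.2) implies

$$P-D\le C\epsilon\quad(\mathrm{SVM}_1),\qquad P-D\le2\epsilon\sum_im_i+\tfrac12C\epsilon^2\quad(\mathrm{SVM}_2).\tag{1.3}$$

### 1.2.2 The rounding profile

Let $\mathcal F_i$ consist of the functions $\lambda b_i-\langle\mathbf v,a_i(\cdot)\rangle$, with $\lambda\ge0$ and $\mathbf v$ arbitrary. Let $\beta$ range over probability distributions on $\mathcal Y_i$, and $\beta'$ over those with at most $k$ atoms. The rounding profile is $\sigma(k)=\max_i\sigma_i(k)$, where

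$$\sigma_i(k)=\sup_{f\in\mathcal F_i,\ \beta}\ \min_{\beta'}\Big\{f(\beta)-f(\beta')+\tfrac12\|a_i(\beta')-a_i(\beta)\|^2\Big\}.\tag{1.4}$$

This is an approximate Carathéodory problem (see Reis and Rothvoss, 2022) with an additional linear objective. The atoms of $\beta'$ need not be atoms of $\beta$.

**Proposition 1** *Any part of $\alpha_i$ of mass $m$ can be replaced by a measure of equal mass with at most $k$ atoms, while lowering $D$ by at most $m^2\sigma(k)$. Moreover, for integers $j,k\ge1$,*

$$\sigma(jk)\le\sigma(k)/j,\qquad\sigma(k)\le G^2/(2k).$$

**Proof** Replacing $m\beta$ by $m\beta'$ lowers $D$ by $m^2$ times the expression in (1.4), with $f=H_i/m$.

For the first inequality, choose $\beta'_1,\dots,\beta'_j$ in turn and put $e_s=a_i(\beta'_s)-a_i(\beta)$. Take $\beta'_s$ to attain the minimum in (1.4) for $f_s=jf-\langle e_1+\dots+e_{s-1},a_i(\cdot)\rangle$. At the average of the $\beta'_s$, the expression in (1.4) equals

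$$j^{-2}\sum_s\Big(f_s(\beta)-f_s(\beta'_s)+\tfrac12\|e_s\|^2\Big)\le\sigma(k)/j.$$

Drawing one atom from $\beta$ and taking expectations gives $\sigma(1)\le G^2/2$, which implies the second inequality. ∎

The last bound is Maurey's (Pisier, 1981). We call the replacement in Proposition 1 a *reduction*. Optimal reductions may be hard to compute, but the analysis below applies to any procedure that attains a given upper bound on $\sigma$. The procedures in our special cases run in polynomial time.

## 1.3 Cutting Plane Algorithm

Reducing an optimal solution once does not suffice. A loss of order $\epsilon$ in the dual can move $\mathbf w$ by order $\sqrt\epsilon$, and so create violations of that order. These have to be repaired without filling the working set again.

We therefore store each $\alpha_i$ as a sum of layers $0,\dots,J$, with $J\ge1$. New constraints enter the last layer. Light layers are reduced often and heavy layers rarely. The parameters are capacities $M=M_0>M_1>\dots>M_J>0$ and budgets $k_0,\dots,k_{J-1}$.

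The layers adapt the merge-and-reduce scheme of Bentley and Saxe (1980). Treating the merging of support vectors as a perturbation is familiar from budgeted SVMs (Wang et al., 2012). The ascent step for $\mathrm{SVM}_1$ is a block Frank–Wolfe step, and the tolerance is halved as in Braun et al. (2017).

Let $Q=G^2+1/c$. Suppose that example $i$ violates (1.2) with a tolerance $\tau$ in place of $\epsilon$, and let $\hat{\mathbf y}$ maximize $H_i$. An *ascent step of length $\mu$* is defined as follows.

- For $\mathrm{SVM}_1$, take $\mu=\min\{c,\tau/(4G^2)\}$. Multiply all layers of $\alpha_i$ by $1-\mu/c$, and add mass $\mu$ at $\hat{\mathbf y}$ to layer $J$.
- For $\mathrm{SVM}_2$, if the first condition fails, take $\mu=\tau/Q$ and add mass $\mu$ at $\hat{\mathbf y}$ to layer $J$.
- For $\mathrm{SVM}_2$, if only the second condition fails, take $\mu=\min\{m_i,\tau/Q\}$ and multiply all layers of $\alpha_i$ by $1-\mu/m_i$.

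**Algorithm 1.1** Cutting planes with layered working sets.

1. Start with empty layers, except that for $\mathrm{SVM}_1$ layer $0$ has mass $c$ at $\mathbf y_i$. Set the counters $t_{i1},\dots,t_{iJ}$ to zero. Put $K=\max\{1,\lceil\log_2(B/\epsilon)\rceil\}$.
2. For $\tau=2^{K-1}\epsilon,\dots,2\epsilon,\epsilon$, repeat the following iteration while some example $i$ violates (1.2) at tolerance $\tau$.
   - (a) Make an ascent step on example $i$, and add its length to $t_{i1},\dots,t_{iJ}$.
   - (b) If layer $J$ has two atoms, move its whole mass to the one that gives the larger $D$.
   - (c) If $t_{i,j+1}>M_{j+1}$ for some $0\le j<J$, take the least such $j$. Pool layers $j,\dots,J$ into layer $j$. Reduce it to $k_j$ atoms if $j\ge1$, and to $\lceil m_i/M\rceil^2k_0$ atoms if $j=0$. Reset $t_{i,j+1},\dots,t_{iJ}$ to zero.
3. Return $\alpha$.

Finding a violating example, or verifying that there is none, takes at most $n$ maximizations of the functions $H_i$.

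### 1.3.1 Analysis

The gain from ascent and the loss from reductions are both proportional to the length of the steps. The next proposition, proved in the appendix, gives the two rates. Put

$$\theta=2G^2M_J+\sum_{j=0}^{J-1}\frac{M_j^2}{M_{j+1}}\,\sigma(k_j).\tag{1.5}$$

**Proposition 2** *An ascent step of length $\mu$ raises $D$ by at least $\mu\tau/2$. Over consecutive iterations of total length $L$, operations (b) and (c) lower $D$ by at most $\theta(L+nM)$. If these iterations begin at the start of the run, the bound is $\theta L$. After each iteration, $t_{ij}\le M_j$ for all $i,j$.*

**Theorem 3** *Let $0<\epsilon\le B$ and $\theta\le\epsilon/4$. Algorithm 1.1 returns an $\epsilon$-precise solution after at most*

$$9nK+72n\rho\qquad\text{and}\qquad164\,n(\rho+B/\epsilon)\tag{1.6}$$

*iterations, for $\mathrm{SVM}_1$ and $\mathrm{SVM}_2$ respectively. In each of the following cases there are parameters with $\theta\le\epsilon/4$ for which the stated bound holds after every iteration, with an absolute implied constant.*

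*(i) If $\sigma(k)\le\epsilon/(64M)$, then*

$$|S|=O\big(nk\log\log(4+\rho)\big).$$

*(ii) If $\sigma(d+k)\le V/k^p$ for all $k\ge1$, where $d\ge0$ is an integer, $V>0$ and $1\le p\le2$, then*

$$|S|=O\Big(n\big[(MV/\epsilon)^{1/p}+(d+1)\log(2+\rho)\big]\Big).$$

**Proof** Initially $D=0$, so Proposition 2 gives $D\ge0$ after every iteration. For $\mathrm{SVM}_2$ this implies $\sum_im_i^2\le2M\sum_im_i$. By Cauchy–Schwarz,

$$\sum_im_i^2\le4nM^2,\qquad\sum_im_i\le2CB.\tag{1.7}$$

*Iterations.* Consider the phase with tolerance $\tau$, and let $E$ be the dual suboptimality at its start. By Proposition 2, the total length $L$ of any initial part of the phase satisfies

$$L\tau/4\le E+nM\tau/4.$$

All tolerances are at most $B$, and the first is at least $B/2$. In the first phase $E\le P(0)$. In later phases the starting point is $2\tau$-precise, so (1.3) and (1.7) apply. In either case, $E\le2C\tau$ for $\mathrm{SVM}_1$ and $E\le10CB\tau$ for $\mathrm{SVM}_2$. Hence $L\le9C$ and $L\le41CB$ respectively.

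A phase of $\mathrm{SVM}_1$ therefore has at most $9\max\{n,4CG^2/\tau\}$ iterations. A phase of $\mathrm{SVM}_2$ has at most $41CBQ/\tau$ steps of length $\tau/Q$. Every shorter step empties some $\alpha_i$, so over the whole run there are no more short steps than insertions. Summing over $\tau$ gives (1.6). The last phase ends with an $\epsilon$-precise solution.

*Size.* Layer $J$ has at most one atom, and layer $j$ has at most $k_j$ atoms for $0<j<J$. For $\mathrm{SVM}_1$, layer $0$ has at most $k_0$ atoms. For $\mathrm{SVM}_2$, the mass $m_i$ has changed by at most $t_{i1}\le M$ since layer $0$ was last reduced, so that layer has at most $(m_i/M+2)^2k_0$ atoms. By (1.7) these numbers sum to at most $16nk_0$. In both cases,

$$|S|\le n(16k_0+k_1+\dots+k_{J-1}+1).\tag{1.8}$$

For (i), take $k_j=k$, $M_j=2^{1-j-2^j}M$ and $J=\lceil\log_2\log_2(16\rho+4)\rceil$. Then $M_j^2/M_{j+1}=2^{2-j}M$, so the sum in (1.5) is at most $8M\sigma(k)\le\epsilon/8$.

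For (ii), take $k_j=d+\lceil2^{-j}(128MV/\epsilon)^{1/p}\rceil$, $M_j=8^{-j}M$ and $J=\lceil\log_8(16\rho+2)\rceil$. The $j$th term of the sum is at most $2^{-j}\epsilon/16$, so the sum is again at most $\epsilon/8$.

With either choice $2G^2M_J\le\epsilon/8$, and (1.8) gives the claimed size. ∎

Proposition 1 allows $d=0$, $p=1$ and $V=G^2/2$ for every problem. This gives $|S|=O(n(1+\rho))$, the order familiar from Frank–Wolfe methods. We next show that structured outputs have smaller profiles.

## 1.4 Special Cases

### 1.4.1 Label Sequence Learning

Let $\mathcal Y_i=\Sigma^l$ with $|\Sigma|=q\ge2$, where $l$ may depend on $i$. Write $\Lambda(s)$ for the unit vector of a label $s$, and $\odot$ for concatenation. We consider the feature maps

$$\Psi(\mathbf x,\mathbf y)=\Big[\sum_{t=1}^l\Phi_t\otimes\Lambda(y^t)\Big]\odot\Big[\sum_{t=1}^{l-1}\Phi'_t\otimes\Lambda(y^t)\otimes\Lambda(y^{t+1})\Big],\tag{1.9}$$

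where $\Phi_t$ and $\Phi'_t$ are arbitrary features of $\mathbf x$. The basic model of Altun et al. has a constant scalar $\Phi'_t=\eta$.

We say that the cost *has $r$ states* if $\triangle(\mathbf y_i,\mathbf y)$ is determined by the final state of a deterministic $r$-state automaton reading $\mathbf y$. The transitions may depend on $i$ and on the position. The zero-one cost has two states, and the Hamming cost truncated at $r-1$ has $r$.

The reduction cuts the sequences of the working set where they meet and rejoins the pieces. It uses the fact that a polytope of network flows with integer value and integer lower and upper capacities has integer vertices (Hoffman and Kruskal, 1956). Rounding by this fact is classical; see Baranyai (1975).

**Proposition 4** *For the features (1.9) and a cost with $r$ states,*

$$\sigma(k)\le34\,q^2r^4G^2/k^2.$$

*If $\Phi'_t=\eta$, and $R_o$ bounds the norm of the first block of $\delta\Psi_i$, then also*

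$$\sigma\big((q^2+1)k\big)\le4qr^4B^2R_o^2/k^2.$$

**Proof** Fix $i$, $f$ and $\beta$. Represent a sequence with automaton states $u_1,\dots,u_l$ and final state $\varphi=u_l$ by the path

$$\text{source}\to\varphi\to(1,y^1,u_1,\varphi)\to\dots\to(l,y^l,u_l,\varphi)\to\text{sink}.$$

Take the union of these paths over the support of $\beta$. Every source–sink path in this acyclic graph represents a sequence whose final state is the $\varphi$ on the path. Since $\varphi$ determines $b_i$, the functions $b_i$, $a_i$ and $f$ are sums of contributions of nodes and edges.

The measure $k\beta$ induces a flow $z$ of value $k$. Consider the flows of value $k$ that lie between $\lfloor z\rfloor$ and $\lceil z\rceil$ on every edge and node, where node bounds are imposed by splitting nodes. Choose a vertex of this polytope that maximizes $f$. It is integral, so it decomposes into $k$ paths. Their empirical distribution $\beta'$ satisfies $f(\beta')\ge f(\beta)$.

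The error $a_i(\beta')-a_i(\beta)$ is a combination of the vectors $\Phi_t\otimes\Lambda(s)$ and $\Phi'_t\otimes\Lambda(s)\otimes\Lambda(s')$. Each coefficient collects rounding errors from at most $r$ nodes $\varphi$, through $\Psi(\mathbf x_i,\mathbf y_i)$, and from at most $r^2$ other nodes or edges, through $\Psi(\mathbf x_i,\mathbf y)$. Its absolute value is therefore at most $\zeta=2r^2B/k$. Different labels and label pairs occupy orthogonal components, so

$$\|a_i(\beta')-a_i(\beta)\|^2\le\zeta^2(qZ^2+q^2Z'^2),\tag{1.10}$$

where $Z=\max_{|v_t|\le1}\|\sum_tv_t\Phi_t\|$ and $Z'$ is defined likewise from the $\Phi'_t$. By convexity, both maxima are attained at sign vectors.

Any two values of $\Psi(\mathbf x_i,\cdot)$ are within $2\bar R$ of each other. Fix labels $s\ne s'$ and a sign vector $v$. Compare the sequence that has $s$ where $v_t=1$ and $s'$ elsewhere with the sequence that has these labels exchanged. The difference has two components equal to $\pm\sum_tv_t\Phi_t$. Hence $Z^2\le2\bar R^2$, and in the same way $Z^2\le2R_o^2$.

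Next let $T\subseteq\{1,\dots,l-1\}$ consist of positions of one parity. The sequence with $s$ on $T$ and $s'$ elsewhere has the transition $(s,s')$ exactly at the positions in $T$. Comparing two such sequences bounds any signed sum of the $\Phi'_t$ over one parity by $2\bar R$. Hence $Z'\le4\bar R$. The right side of (1.10) is now at most $17q^2\bar R^2\zeta^2$, which proves the first claim.

For the second claim, also impose the $q^2$ linear equations that keep the second block of $a_i$ unchanged. The flow $z$ satisfies them. A vertex maximizing $f$ over the resulting polytope lies in a face of the original one of dimension at most $q^2$. It is therefore a convex combination of at most $q^2+1$ integral flows, and uses at most $(q^2+1)k$ sequences. Only the term $\zeta^2qZ^2$ of (1.10) remains. ∎

Theorem 3(ii), applied with Propositions 1 and 4, gives the following.

**Corollary 5** *For the features (1.9) and a cost with $r$ states, Algorithm 1.1 with suitable parameters reaches an $\epsilon$-precise solution of $\mathrm{SVM}_1$ or $\mathrm{SVM}_2$ while keeping*

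$$|S|=O\big(n(1+\min\{\rho,\ qr^2\sqrt\rho\})\big).$$

*In particular, $|S|=O\big(n+qr^2\bar\triangle\bar R\sqrt{nC/\epsilon}\big)$ for $\mathrm{SVM}_1$.*

The second part of Proposition 4 permits $d=q^2$ and $V=4q(q^2+1)^2r^4B^2R_o^2$ in Theorem 3(ii), so that $\eta$ enters only through the logarithm. For example, take orthonormal $\Phi_t$ and the zero-one cost, and fix $q$, $\eta>0$, $c$ and $\epsilon$. Then $R_o^2=2l$, and $O(\sqrt l)$ constraints per example suffice. In this example $\rho$ grows like $l^2$, and the dimension like $l$.

### 1.4.2 Weighted Context-Free Grammars and Arbitrary Costs

Under slack rescaling, the untruncated Hamming cost and the $F_1$ cost do not have a bounded number of states. For these we use iterated rounding in the manner of Beck and Fiala (1981) and Bansal (2019).

**Proposition 6** *If every $a_i(\mathbf y)$ lies within distance $g$ of a subspace $U$ of dimension $d$, then $\sigma_i(k+2d+2)\le g^2/k$.*

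**Proof** Start from $z=k\beta$. Write $\{\cdot\}$ for the fractional part, and put

$$\Gamma(z)=f(\beta)-f(z/k)+\tfrac12\|a_i(z/k)-a_i(\beta)\|^2+\frac{g^2}{k^2}\sum_{\mathbf y}\{z_{\mathbf y}\}(1-\{z_{\mathbf y}\}).$$

Initially $\Gamma\le g^2/k$. Suppose that $N>2d+2$ coordinates are fractional. The vectors $v$ supported on them, with zero sum and $a_i(v)\perp U$, form a space of dimension at least $N/2$. The squared distance of $a_i(v)$ from $U$ is a positive semidefinite form of trace at most $Ng^2$ on these coordinates. The space therefore contains a unit vector with $\|a_i(v)\|^2\le2g^2$.

Along this direction $\Gamma$ is concave until a further coordinate becomes integral. Move to the endpoint with the smaller $\Gamma$, and repeat. At the end, $z$ has at most $k$ nonzero integer coordinates and at most $2d+2$ fractional ones. Take $\beta'=z/k$. ∎

Now let $\Psi$ consist of the first block of (1.9), with $\|\Phi_t\|\le\gamma$ and length at most $l$, and of $d_0$ further coordinates. The basic sequence model has $d_0=q^2$. A grammar in Chomsky normal form with $q$ nonterminals has $d_0=q^3$ and $\gamma=1$, where $y^t$ is the preterminal at position $t$.

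The matrix with columns $\Phi_t$ has $j$th squared singular value at most $l\gamma^2/j$. The first block of $\delta\Psi_i$ is this matrix times an $l\times q$ matrix of squared Frobenius norm at most $2l$. Keeping the leading $j-1$ singular directions, we may use

$$d=(j-1)q+d_0,\qquad g^2=2B^2l^2\gamma^2/j$$

in Proposition 6. Taking $k=jq$ and $j=\lceil k'/(3q)\rceil$ gives

$$\sigma(k'+q+2d_0+2)\le18\,qB^2l^2\gamma^2/k'^2.$$

The radius estimates of Altun et al. for sequences and parse trees are both at least $l\gamma$. With $\bar R$ set to those estimates, Theorem 3(ii) yields, for every cost,

$$|S|=O\big(n[\sqrt{q\rho}+(q+d_0)\log(2+\rho)]\big).$$

This argument cannot replace Proposition 4, which holds for the true radius. Take orthonormal $\Phi_t$, $\eta=0$ and the zero-one cost. The vectors $a_i(\mathbf y)$ then include an $l$-dimensional cube of side $\sqrt2$, and averaging over its vertices shows that $g^2\ge l/4=\bar R^2/8$ whenever $d\le l/2$.

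## 1.5 Lower Bounds

We first show that the profile is the right quantity for each fixed family of constraint vectors.

**Proposition 7** *Fix an example with vectors $a(\mathbf y)$, $\mathbf y\in\mathcal Y$, function class $\mathcal F$ and profile $\sigma$. Suppose that $\sigma(k)>\epsilon/c$. There are positive costs $b'$, differing by a constant from an element of $\mathcal F$, with the following property. Form an $\mathrm{SVM}_1$ problem from $n$ examples in mutually orthogonal feature spaces, each having $\mathcal Y$ as its set of incorrect outputs, with data $(a,b')$. Then every $\epsilon$-precise solution has more than $k$ constraints for each example.*

**Proof** Choose $f$ and $\beta$ for which the minimum in (1.4) exceeds $\epsilon/c$. Put

$$b'=cf+c\langle a(\beta),a(\cdot)\rangle+\text{const},$$

with the constant so large that $b'>cG^2$. These data arise from the costs $b'$ and the feature differences $a/b'$.

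The dual separates into $n$ copies of one function $D_0$. By (1.3) for a single example, each block of an $\epsilon$-precise solution is within $c\epsilon$ of the maximum of $D_0$. Suppose that a block puts the measure $m\beta'$ on the incorrect outputs, where $\beta'$ has at most $k$ atoms. Since $b'>cG^2$, the value $D_0(m\beta')$ increases with $m$ on $[0,c]$. But

$$D_0(c\beta)-D_0(c\beta')=c^2\Big(f(\beta)-f(\beta')+\tfrac12\|a(\beta')-a(\beta)\|^2\Big)>c\epsilon,$$

which is a contradiction. ∎

Let $k(\epsilon)$ be the least $k$ with $\sigma(k)\le\epsilon/c$. Every problem of the form in Proposition 7 has a profile $\sigma'$ with $\sigma'(k+1)\le\sigma(k)$, because a reduction can leave the mass on the correct output unchanged. The worst-case number of constraints per example in this family is therefore between $k(\epsilon)$ and $O(k(\epsilon/64)\log\log(4+\rho))$.

For sequences with the zero-one cost, Corollary 5 is sharp in $n$, $q$ and $\rho$ simultaneously.

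**Proposition 8** *For all $n\ge1$, $q\ge2$ and $\rho>0$ there is a problem with features (1.9), zero-one cost and this value of $\rho$, in which every $\epsilon$-precise solution of $\mathrm{SVM}_1$ or $\mathrm{SVM}_2$ has at least*

$$\max\Big\{1,\ \tfrac1{130}\min\{\rho,q\sqrt\rho\}\Big\}$$

*incorrect sequences in each $S_i$.*

**Proof** Put $C=n$, $\epsilon=1/(8+4\rho)$, $N=\lceil\sqrt\rho/q\rceil$, $l=2N$ and $\gamma^2=\rho\epsilon/(2N)$. Let $\Phi_t=0$ for all $t$, and $\Phi'_t=0$ for even $t$. Let the remaining $\Phi'_t$ have norm $\gamma$ and be orthogonal across positions and examples. Then $B=M=c=1$ and $G^2=2N\gamma^2=\rho\epsilon\le1/4$. A sequence consists of $N$ label pairs, each with $W=q^2-1$ incorrect values.

Fix $i$, and suppose that $\alpha_i$ puts total mass $m$ on $k$ incorrect sequences. For $\mathrm{SVM}_1$, $m_i=1$. For $\mathrm{SVM}_2$, we have $H_i(\alpha_i)=m-\|a_i(\alpha_i)\|^2\le m_i$, so (1.2) gives $m_i\le2$. In both cases $h_i\ge1-m_iG^2\ge1/2$. For $\mathrm{SVM}_2$ this gives $m_i\ge h_i-\epsilon\ge1/4$. Condition (1.2) also implies

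$$\sum_{\mathbf y}\alpha_i(\mathbf y)\big(h_i-H_i(\mathbf y)\big)\le2\epsilon m_i.$$

All terms are nonnegative, and that of $\mathbf y_i$ is $(m_i-m)h_i$. As $\epsilon\le1/8$, it follows that

$$m\ge m_i/2\ge1/8,\qquad h_i-H_i(\alpha_i)/m\le4\epsilon.\tag{1.11}$$

In particular $k\ge1$. Let $z_{js}$ be the mass of the sequences whose $j$th pair has the incorrect value $s$. Put $T_j=\sum_sz_{js}$ and $T=\sum_jT_j\ge m$. Every incorrect sequence contributes to some $z_{js}$, so $\sum z_{js}^2\ge m^2/k$. Hence

$$\frac{H_i(\alpha_i)}m=1-\frac{\gamma^2}m\Big(\sum_jT_j^2+\sum_{j,s}z_{js}^2\Big)\le1-\gamma^2\Big(\frac{T^2}{mN}+\frac mk\Big).$$

The sequence whose only error is the value $s$ at pair $j$ has $H_i=1-\gamma^2(T_j+z_{js})$. Averaging over $j$ and $s$ gives $h_i\ge1-\gamma^2(1+1/W)T/N$. Since $T^2/m-(1+1/W)T$ increases for $T\ge m$, (1.11) yields

$$4\epsilon\ge\gamma^2m\Big(\frac1k-\frac1{NW}\Big).$$

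Therefore

$$\frac1k\le\frac1{NW}+\frac{64N}\rho\le\frac{4/3+64}{q\sqrt\rho}+\frac{64}\rho\le\frac{130}{\min\{\rho,q\sqrt\rho\}}.\qquad∎$$

## 1.6 Alternative margin formulations

Margin rescaling with linear penalties (Taskar et al., 2003) corresponds to $a_i=\delta\Psi_i$, $b_i=\triangle(\mathbf y_i,\cdot)$ and $G=\bar R$. Theorem 3 still holds, since its proof uses only $\|a_i\|\le G$, $0\le b_i\le B$ and the vanishing of both functions at $\mathbf y_i$.

Here the full Hamming cost needs no automaton, because it is a sum over positions and does not multiply the features. The proof of Proposition 4 applies to the ordinary label trellis with $\zeta=1/k$. It gives $\sigma(k)\le9q^2\bar R^2/k^2$, and therefore

$$|S|=O\big(n+q\bar R\sqrt{nC/\epsilon}\big).$$

If also $\Phi'_t=0$, as in multilabel classification, the improvement is exponential. Both $a_i(\beta)$ and $b_i(\beta)$ then depend only on the label marginals of $\beta$. Given marginals of mass $m$, choose a heaviest label at every position, give the resulting sequence weight $m/q$, and subtract it from the marginals.

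After $k-1$ rounds, the remaining marginals are those of a product measure of mass $(1-1/q)^{k-1}$. Replacing that measure by one sampled atom gives

$$\sigma(k)\le\tfrac12G^2e^{-2(k-1)/q}.$$

Take $J=1$ and $M_1=M/(16\rho+2)$. Then $\theta\le\epsilon/4$ for some $k_0=O(q\log(2+\rho))$, and (1.8) gives $|S|=O(nq\log(2+\rho))$ for every kernel and every length.

## 1.7 Conclusions

We have shown that satisfying all margin constraints up to $\epsilon$ requires hardly more dual variables than approximating the dual objective one example at a time. For label sequences, recombining outputs through flows lowers the size of the working set to order $\epsilon^{-1/2}$, which is optimal for the zero-one cost. For independent labels the size is logarithmic.

For slack rescaling with an arbitrary cost, our square root bound uses the a priori radius estimate rather than the true radius. We also do not know whether the factor $\log\log(4+\rho)$ in Theorem 3(i) is needed, or whether the same sizes are attainable when the solution must be exactly optimal on its working set.

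## A Proof of Proposition 2

*Ascent steps.* The dual is quadratic. For $\mathrm{SVM}_1$, the linear part of its change is $\mu(h_i-\xi_i)>\mu\tau$. The quadratic loss is

$$\tfrac12\mu^2\|a_i(\hat{\mathbf y})-a_i(\alpha_i)/c\|^2\le2\mu^2G^2\le\mu\tau/2.$$

For $\mathrm{SVM}_2$, the linear part is $\mu(h_i-\xi_i)$ for an insertion. For a removal, where necessarily $m_i>0$, it is $\mu(\xi_i-H_i(\alpha_i)/m_i)$. Each exceeds $\mu\tau$, and the quadratic loss is at most $\mu^2Q/2\le\mu\tau/2$.

*Invariants.* Operation (c) chooses the least $j$ and resets all later counters, so $t_{ij}\le M_j$ after each iteration.

Moreover, for $j\ge1$, the total mass in layers $j,\dots,J$ of example $i$ is at most $t_{ij}$. Indeed, an ascent step adds at most $\mu$ to this mass and exactly $\mu$ to the counter. Operation (b) preserves the mass. Operation (c) either preserves both quantities or sets both to zero.

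*Operation (b).* Let the old atom $\mathbf y$ have mass $m\le M_J$, and the new atom $\hat{\mathbf y}$ mass $\mu$. Move both masses to $\mathbf y$ with probability $m/(m+\mu)$, and to $\hat{\mathbf y}$ otherwise. This change has mean zero and preserves $m_i$. The expected loss is therefore

$$\tfrac12m\mu\|a_i(\mathbf y)-a_i(\hat{\mathbf y})\|^2\le2G^2M_J\,\mu,$$

and the better of the two choices loses no more.

*Operation (c).* If $j\ge1$, minimality of $j$ shows that the pooled mass is at most $t_{ij}\le M_j$. By Proposition 1 the loss is at most $M_j^2\sigma(k_j)$. If $j=0$ and $m_i>0$, the loss is at most

$$m_i^2\sigma(k_0)/\lceil m_i/M\rceil^2\le M_0^2\sigma(k_0).$$

If $m_i=0$ there is nothing to reduce.

*Summation.* Let $L_i$ be the total length of the steps on example $i$ in the iterations considered. Each reduction into layer $j$ resets $t_{i,j+1}$ from a value above $M_{j+1}$. This counter starts at no more than $M$ and receives increments totalling $L_i$. There are thus at most $(L_i+M)/M_{j+1}$ such reductions. Counting from the start of the run, where the counter is zero, there are at most $L_i/M_{j+1}$. Summing the losses over $j$ and $i$, and adding those of operation (b), gives $\theta(L+nM)$ and $\theta L$ respectively. ∎
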